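\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\can}{can}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\pl}{\mathrm{plain}}
\newcommand{\HS}{\mathrm{HS}}

\title{The sorting trick matches group averaging\\ if and only if the kernel is not analytic}
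\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel can be made invariant under a finite group $G$ by averaging it over the group, or by canonicalizing its inputs, for instance by sorting them. Averaging gives the smallest possible worst-case interpolation error, while canonicalization is much cheaper. We determine exactly how many more samples canonicalization needs at high accuracy, when each method uses its best design. For radial kernels with regular spectral decay, the ratio of the two sample complexities converges. The limit is $1$ if the kernel is not real analytic, as for Mat\'ern kernels. It is $|G|$ if the kernel is entire: with a Gaussian kernel, whatever the design, sorting saves nothing to leading order, although averaging saves a factor $d!$. For kernels analytic in a tube, the limit is a ratio of Monge--Amp\`ere capacities and lies strictly between $1$ and $|G|$. For permutations the loss can be avoided. In the Gaussian case, a kernel given by one $d\times d$ determinant attains the sample complexity of full averaging.
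\end{abstract}

\section{Introduction}

Let a finite group $G$ act on a domain $\cX\subset\R^d$, and suppose that a $G$-invariant function is to be recovered from its values at finitely many points. There are two standard ways to build the symmetry into a radial kernel $\cK$. \emph{Group averaging} uses $|G|^{-1}\sum_g\cK(gx,y)$. \emph{Canonicalization} first moves both arguments into a fundamental domain. When $S_d$ permutes the coordinates of $[0,1]^d$, the first kernel is a sum of $d!$ terms and the second is $\cK(\sort x,\sort y)$.

\bigskip
Chaimanowong and Zhu \cite{CZ} showed that sorting improves the classical upper bounds for kernel interpolation by powers of $d!$, even though the sorted kernel is not differentiable. They proposed it as a substitute for the averaged kernel, and asked how to choose a design that takes full advantage of sorting. Upper bounds cannot tell whether such a design exists. The benchmark is the averaged kernel, since no algorithm has a smaller worst-case error on the invariant functions in the unit ball of the reproducing kernel Hilbert space (RKHS).

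\bigskip
We answer the question for the radial kernels of Assumption \ref{as:kernel}, in every dimension and for every finite group of orthogonal maps. Let $n_{\can}(\eps)$ and $n_\avg(\eps)$ be the smallest numbers of samples with which the two interpolants reach worst-case error $\eps$. Theorem \ref{thm:main} gives the following limits as $\eps\to0$.

\begin{center}
\begin{tabular}{lll}
\toprule
Kernel & Example & $\lim n_{\can}/n_\avg$\\
\midrule
not real analytic & Mat\'ern & $1$\\
analytic in a tube & inverse multiquadric & a capacity ratio in $(1,|G|)$\\
entire & Gaussian & $|G|$\\
\bottomrule
\end{tabular}
\end{center}

In the first row the kinks of the sorted kernel cost nothing, not even a constant factor. In the last row sorting needs asymptotically as many samples as ignoring the symmetry.

\bigskip
Two facts explain the loss. First, an analytic function on one copy of the fundamental domain reveals much about the other copies. Restricting to one copy therefore divides the number of degrees of freedom by less than $|G|$. Second, the canonicalized interpolant gains nothing from the invariance of the target beyond this restriction, however the design is chosen. The second fact is the main difficulty. It does not follow from a dimension count, since the target class really is smaller. Our proof uses that the functions vanishing on the design are stable under multiplication, and that multiplication mixes the symmetry types.

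\bigskip
For permutations, one need not pay $d!$ to avoid the loss. Theorem \ref{thm:det} shows that an antisymmetrized kernel divided by Vandermonde factors is asymptotically as efficient as the averaged kernel. All our results concern noiseless data, with $d$, $G$ and $\cK$ fixed.

\bigskip
\textbf{Related Works.} Group averaging is known to give a gain of order $|G|$ in kernel regression \cite{BVB,TJ23} and in Bayesian optimization \cite{BCB}; see \cite{BDOT} for polynomial approximation and \cite{STJJ} for efficient invariant estimators. Dym, Lawrence and Siegel \cite{DLS} showed that continuous canonicalizations often do not exist. Tahmasebi and Jegelka \cite{TJ25} found regimes of sample size in which either canonicalization or averaging has the better generalization bound. The closest comparison to ours is by Sverdlov, Friedman, Hordan and Dym \cite{SFHD}. For Lipschitz models they place the covering-number bound of a canonicalized model between those of the averaged and the plain model, and they show that sorting attains the better end. We compare actual errors, with matching lower bounds. The same sorting map then attains either end, depending on the kernel.

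\bigskip
The three regimes of spectral decay go back to Widom's eigenvalue asymptotics \cite{Wid}. Our eigenvalue counts for analytic kernels are deduced from the solution of Kolmogorov's width problem by Zakharyuta and Nivoche, in the form of Bandtlow and Nivoche \cite{BN}. The order of approximation in the Gaussian RKHS without symmetry is known; see \cite{Kuhn,KS}. Klus, Gel{\ss}, N\"uske and No\'e \cite{KGNN} observed that the symmetrized Gaussian kernel is a permanent and the antisymmetrized one a determinant, and they also consider symmetric kernels built from antisymmetric ones. The quotient of that determinant by Vandermonde factors is familiar from the Harish-Chandra--Itzykson--Zuber formula \cite{IZ}. What we add is its asymptotic optimality.

\bigskip
\textbf{Notation.} Coordinates are written $x=(x^1,\dots,x^d)$. We write $|x|$ for the Euclidean norm, $|\Omega|$ for volume, $B_R$ for the ball of radius $R$ about $0$, and $\#X$ for the size of a design. A \emph{region} is a finite union of compact convex sets with non-empty interior. The polynomials of degree at most $m$ form $\cP_m$, and the invariant ones form $\cP_m^G$. The Hilbert--Schmidt norm is $\|\cdot\|_\HS$, and $P_E$ is the orthogonal projection onto a subspace $E$. We write $a\sim b$ if $a/b\to1$. Positive constants $c,C$ may change from line to line. Throughout, $p\in[2,\infty]$ is fixed and
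\[
L:=\log(1/\eps).
\]

\section{Canonicalized and averaged RKHS}

\begin{assumption}\label{as:domain}
The group $G\subset O(d)$ is finite and $|G|\ge2$. The sets $\cF\subset\cX$ are compact convex polytopes with non-empty interior. The copies $g\cF$, $g\in G$, have disjoint interiors and union $\cX$. The map $\can:\cX\to\cF$ satisfies $\can x\in Gx$ and $\can gx=\can x$.
\end{assumption}

The map $\can$ is the identity on the interior of $\cF$, and it may be discontinuous. The main example is $G=S_d$, $\cX=[0,1]^d$, $\cF=\{x\in\cX: x^1\ge\dots\ge x^d\}$ and $\can=\sort$.

\begin{assumption}\label{as:kernel}
The kernel is
\[
\cK(x,y)=(2\pi)^{-d}\int_{\R^d}e^{i\xi\cdot(x-y)}e^{-2\omega(|\xi|)}\,d\xi ,
\]
where $\omega:(0,\infty)\to\R$ is continuous and strictly increasing and $e^{-2\omega(|\xi|)}$ is integrable. One of the following holds as $r\to\infty$.
\begin{itemize}
\item[(F)] \emph{Finitely smooth:} $\omega$ is bounded below, and $\omega(r)-\nu\log r$ converges for some $\nu>d/2$.
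\item[(S)] \emph{Smooth, not analytic:} $\omega$ is regularly varying of positive index, and $\omega(r+t)-\omega(r)\to0$ for each $t$.
\item[(A)] \emph{Analytic in a tube:} $\omega(r+t)-\omega(r)\to\gamma t$ for each $t$, where $0<\gamma<\infty$.
\item[(E)] \emph{Entire:} $\omega$ is regularly varying, and $\omega(r)/r\to\infty$.
\end{itemize}
\end{assumption}

Regular variation of index $\rho$ means that $\omega(tr)/\omega(r)\to t^\rho$ for each $t>0$ \cite{BGT}. We put $\gamma=0$ in types (F) and (S). The kernel is real analytic exactly when its spectral density has an exponential moment, that is, in types (A) and (E). Mat\'ern kernels have type (F). The spectral densities $\exp(-|\xi|^\rho)$, $0<\rho<1$, give type (S). The kernels $(1+|x-y|^2/\ell^2)^{-\beta}$, $\beta>0$, have type (A) with $\gamma=\ell/2$. Gaussian kernels have type (E).

\bigskip
The RKHS $\cH$ of $\cK$ on $\R^d$ has the norm
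\[
\|f\|^2=(2\pi)^{-d}\int|\hat f(\xi)|^2e^{2\omega(|\xi|)}d\xi ;
\]
see \cite[Chapter 10]{Wen}. We allow complex values, which does not change the errors below because $p\ge2$. The average $P_Gf=|G|^{-1}\sum_gf\circ g$ is the orthogonal projection onto the invariant subspace $\cH^G$. The reproducing kernel of $\cH^G$ is $\cK^\avg(x,y)=|G|^{-1}\sum_g\cK(gx,y)$. The canonicalized kernel is $\cK^{\can}(x,y)=\cK(\can x,\can y)$.

\paragraph{Three interpolants.} For a finite set $X$, let $J_X=\{f\in\cH:f|_X=0\}$, and let $Q_X$ be the orthogonal projection onto $J_X$. The minimal norm interpolant of $f$ with kernel $\cK$ is $f-Q_Xf$. For invariant $f$, the interpolant with kernel $\cK^{\can}$ is $(f-Q_{\can X}f)\circ\can$. On the unit ball $\mathcal B$ of $\cH^G$, the worst-case $L^p(\cX)$ errors of interpolation with $\cK$, $\cK^{\can}$ and $\cK^\avg$ are therefore
\begin{align*}
e_\pl(X)&=\sup_{f\in\mathcal B}\|Q_Xf\|_{L^p(\cX)},\\
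e_{\can}(X)&=|G|^{1/p}\sup_{f\in\mathcal B}\|Q_{\can X}f\|_{L^p(\cF)},\\
e_\avg(X)&=\sup_{f\in\mathcal B\cap J_X}\|f\|_{L^p(\cX)}.
\end{align*}
The \emph{sample complexity} of each method is $n_\bullet(\eps)=\min\{\#X:X\subset\cX,\ e_\bullet(X)\le\eps\}$. The data do not distinguish $f\in\mathcal B\cap J_X$ from $-f$. Hence every algorithm that uses the values on $X$ has worst-case error at least $e_\avg(X)$, and in particular $n_\avg\le n_{\can}$.

\begin{definition}
A Hilbert space $\cE$ of scalar or vector valued $C^\infty$ functions is \emph{smooth} on a region $\Omega$ if $\sup_\Omega|\partial^\alpha f|\le C_\alpha\|f\|_\cE$ for every $\alpha$. We denote by $N(\cE,\Omega;\eps)$ the number of singular values greater than $\eps$ of the restriction $\cE\to L^2(\Omega)$. We abbreviate
\[
N_\Omega(\eps)=N(\cH,\Omega;\eps),\qquad N^G(\eps)=N(\cH^G,\cX;\eps).
\]
\end{definition}

Equivalently, $N(\cE,\Omega;\eps)$ is the largest dimension of a subspace whose non-zero elements satisfy $\|f\|_{L^2(\Omega)}>\eps\|f\|_\cE$. The space $\cH$ is smooth in types (S), (A) and (E). For a smooth space and any $\theta,\eps\in(0,1)$, the Gagliardo--Nirenberg inequality and piecewise polynomial approximation give
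\begin{equation}\label{eq:GN}
\|f\|_{L^\infty(\Omega)}\le C_\theta\|f\|_{L^2(\Omega)}^{1-\theta}\|f\|_\cE^\theta,\qquad N(\cE,\Omega;\eps)\le C_\theta\,\eps^{-\theta}.
\end{equation}

\section{A theory for the cost of sorting}

\subsection{Sample complexity}

We need one more definition to state the main result.

\begin{definition}\textbf{(Relative capacity \cite{BT})}
For a compact subset $\Omega$ of a bounded domain $D\subset\mathbb C^d$, let
\[
\Cp(\Omega,D)=\sup\Big\{\int_\Omega(2i\partial\bar\partial u)^d:\ u\text{ plurisubharmonic on }D,\ -1<u<0\Big\}.
\]
The ellipsoids $D_j=\{x+iy:|x|^2/j^2+|y|^2/(\gamma-\gamma/j)^2<1\}$ increase to the tube $\{|y|<\gamma\}$. For compact $\Omega\subset\R^d$, let $\Cp_\gamma(\Omega)$ be the decreasing limit of $\Cp(\Omega,D_j)$.
\end{definition}

\begin{theorem}[The cost of canonicalization]\label{thm:main}
Under Assumptions \ref{as:domain} and \ref{as:kernel},
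\[
\lim_{\eps\to0}\frac{n_{\can}(\eps)}{n_\avg(\eps)}=
\begin{cases}
1&\text{in types (F) and (S)},\\[2pt]
|G|\,\Cp_\gamma(\cF)/\Cp_\gamma(\cX)&\text{in type (A)},\\[2pt]
|G|&\text{in type (E)}.
\end{cases}
\]
In type (A) the limit lies strictly between $1$ and $|G|$. Thus the limit is $1$ if and only if $\cK$ is not real analytic. In types (S), (A) and (E) we also have $n_\pl(\eps)/n_\avg(\eps)\to|G|$.
\end{theorem}

\paragraph{An overview of the argument.} Theorem \ref{thm:F} treats type (F) by converting any design for the averaged kernel into one for the canonicalized kernel. Theorem \ref{thm:blind} is the lower bound for all designs in types (S) and (A). With Lemma \ref{lem:sample}, it reduces these types to the eigenvalue counts of Section \ref{sec:eig}. Theorem \ref{thm:E} treats type (E).

\begin{theorem}[A design for finitely smooth kernels]\label{thm:F}
Let $\cK$ have type (F). Fix an interior point $x_0$ of $\cF$ and $\lambda\in(1/2,1)$, and let $\tau(x)=x_0+\lambda(x-x_0)$. Suppose that $e_\avg(X_\eps)\le\eps$. For all small $\eps$ there is a set $Y_\eps\subset\cF$ with
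\[
\#Y_\eps\le C(1-\lambda)^\beta\,\#X_\eps,\qquad e_{\can}\big(\tau(\can X_\eps)\cup Y_\eps\big)\le\eps .
\]
The constants $C,\beta>0$ do not depend on $\lambda$ or $\eps$.
\end{theorem}

In words: sort the design, shrink it slightly, and add a fine grid in a thin layer along the boundary of $\cF$. The proof is in the appendix, as is that of the next lemma. We write $M_\varphi$ for multiplication by $\varphi$.

\begin{lemma}[Multipliers]\label{lem:mult}
Let $\cK$ have type (F), (S) or (A). Let $\varphi$ be a polynomial times $e^{-c|x|^2}$, or an integrable function with compactly supported Fourier transform, or, in type (F), a function in $C_c^\infty$. Then $M_\varphi$ is bounded on $\cH$, and $M_\varphi^*M_\varphi-M_\varphi M_\varphi^*$ is compact. If $\gamma=0$ and $\varphi$ is real, then $M_\varphi^*-M_\varphi$ is compact.
\end{lemma}

Multiplication mixes the symmetry types in the following sense. Choose $a\in\R^d$ such that the linear forms $a\cdot gx$, $g\in G$, are distinct, and put
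\begin{equation}\label{eq:b}
b_j(x)=(a\cdot x)^je^{-|x|^2}\quad(0\le j<|G|),\qquad\Delta(x)=\det\big[(a\cdot gx)^j\big]_{g,j}.
\end{equation}
The Vandermonde determinant $\Delta$ is a non-zero polynomial. Apply Cramer's rule to the equations $|G|P_G(b_jf)(x)=\sum_gb_j(gx)f(gx)$. This gives functions $c_j$, each a polynomial times $e^{-|x|^2}$, such that for every $f$
\begin{equation}\label{eq:cramer}
\varphi_0f=\sum_jc_j\,P_G(b_jf),\qquad\varphi_0:=\Delta^2e^{-2|x|^2}\ge0 .
\end{equation}

\begin{theorem}[No design exploits the invariance]\label{thm:blind}
Let $\cK$ have type (S) or (A), and let $\Omega$ be a region. Suppose that the finite sets $X=X_\eps\subset\R^d$ satisfy $\|Q_Xf\|_{L^2(\Omega)}\le\eps\|f\|$ for all $f\in\cH^G$. Then $\#X\ge(1-o(1))N_\Omega(\eps)$.
\end{theorem}

The hypothesis concerns only invariant functions, while $N_\Omega$ counts the degrees of freedom of all of $\cH$.

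\begin{proof}
Let $a_i$ and $e_i\in\cH$ be the singular values and orthonormal singular vectors of the restriction to $L^2(\Omega)$. Let $E$ be spanned by the $e_i$ with $a_i>L\eps$, and $E'$ by those with $a_i>\eps$. Put $N=\dim E$. By Theorem \ref{thm:count}, $N\to\infty$ and $\dim E'=N_\Omega(\eps)\sim N$. For all $f\in\cH$,
\begin{equation}\label{eq:PE}
\|P_Ef\|\le(L\eps)^{-1}\|f\|_{L^2(\Omega)}.
\end{equation}
The space $W=E\cap J_X$ has dimension at least $N-\#X$, so it suffices to show that $\dim W=o(N)$.

\emph{Step 1: $E$ is almost stable under multiplication.} Let $M=M_{b_j}$. By \eqref{eq:PE}, $\|P_EM(I-P_{E'})\|\le C/L$. Hence
\[
\|P_EM(I-P_E)\|_\HS^2\le\|M\|^2(\dim E'-N)+CN/L^2=o(N).
\]
To pass to the opposite corner of $M$ we use a trace identity, as in the Berger--Shaw theorem \cite{BS}:
\[
\|(I-P_E)MP_E\|_\HS^2-\|P_EM(I-P_E)\|_\HS^2=\tr\big(P_E(M^*M-MM^*)\big).
\]
The right side is $o(N)$ because the commutator is a fixed compact operator. Therefore $\|(I-P_E)MP_E\|_\HS^2=o(N)$.

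\emph{Step 2: $M_{\varphi_0}$ is small on $W$.} The hypothesis and \eqref{eq:PE} give $\|P_EQ_XP_G\|\le1/L$. Taking adjoints, $\|P_GQ_XP_E\|\le1/L$. For $h\in J_X$ it follows that
\[
\|P_Gh\|=\|P_GQ_Xh\|\le\|h\|/L+\|(I-P_E)h\|.
\]
Apply this to $h=b_jw\in J_X$, with $w$ running through an orthonormal basis of $W$. Step 1 gives $\|P_GM_{b_j}P_W\|_\HS^2=o(N)$. By \eqref{eq:cramer},
\begin{equation}\label{eq:small}
\|M_{\varphi_0}P_W\|_\HS^2=o(N).
\end{equation}

\emph{Step 3: $M_{\varphi_0}$ is bounded below on most of $E$.} Fix $\eta\in(0,1/4)$. The compact set $\Sigma=\Omega\cap\{\Delta=0\}$ has volume zero and is pluripolar. Capacity vanishes on pluripolar sets and is continuous along decreasing sequences of compact sets \cite{BT}. So Theorem \ref{thm:count} provides a fixed region $U$, containing a neighbourhood of $\Sigma$, with $N_U(\eps)\le\eta N$ for small $\eps$. Choose $t\in(0,1)$ with $\varphi_0\ge2t$ on $\Omega\setminus U$. On a subspace of $E$ of codimension at most $\eta N$ we have $\|f\|_{L^2(U)}\le\eps\|f\|\le\frac12\|f\|_{L^2(\Omega)}$, and thus $\int_\Omega\varphi_0|f|^2\ge t\int_\Omega|f|^2$.

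The functions $u_i=a_i^{-1}e_i|_\Omega$ are orthonormal in $L^2(\Omega)$. So the Hermitian $N\times N$ matrix $[\langle\varphi_0u_i,u_j\rangle_{L^2(\Omega)}]$ has at least $k=\lceil(1-\eta)N\rceil$ eigenvalues that are at least $t$. Since
\[
\langle M_{\varphi_0}e_i,e_j\rangle=\frac{a_i}{a_j}\langle\varphi_0u_i,u_j\rangle_{L^2(\Omega)},
\]
this matrix is similar to the compression $P_EM_{\varphi_0}|_E$. By Weyl's inequality \cite{Weyl}, the product of the $k$ largest singular values of the compression is at least $t^k\ge t^N$. Each of them is at most $\Lambda=\max(1,\|M_{\varphi_0}\|)$. Hence at most $\eta N$ of them are smaller than $\sigma=(t/\Lambda)^{1/\eta}$, a constant independent of $\eps$. So $\|M_{\varphi_0}f\|\ge\sigma\|f\|$ on a subspace of $E$ of codimension at most $2\eta N$.

Intersecting this subspace with $W$ and using \eqref{eq:small}, we get $\sigma^2(\dim W-2\eta N)\le o(N)$. Since $\eta$ is arbitrary, $\dim W=o(N)$.
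\end{proof}

For entire kernels these multiplication operators are unbounded. A version of the argument with Taylor coefficients still works, and it gives bounds at each sample size.

\begin{theorem}[Entire kernels]\label{thm:E}
Let $\cK$ have type (E), and put $s_m=m/\omega^{-1}(m)$, so that $s_m\to\infty$. There is a constant $C$ such that the following holds for all large $m$. Let $n=\dim\cP_m$ if $\bullet\in\{\pl,\can\}$, and let $n=\dim\cP^G_m$ if $\bullet=\avg$.
\begin{itemize}
\item[(i)] Every design with fewer than $n$ points has $e_\bullet(X)\ge(Cs_m)^{-m}$.
\item[(ii)] Some design with $n$ points has $e_\bullet(X)\le(C/s_m)^m$.
\end{itemize}
\end{theorem}

The proof is in the appendix. The last ingredient is the classical construction of Fekete points.

\begin{lemma}[Designs from eigenvalues]\label{lem:sample}
Let $\cE$ be a smooth space of scalar functions on a region $\Omega$, and let $\delta>0$. For small $\eps$ there is a set $X$ of $N(\cE,\Omega;\eps^{1+\delta})$ interior points of $\Omega$ such that $\|f\|_{L^\infty(\Omega)}\le\eps\|f\|_\cE$ whenever $f|_X=0$.
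\end{lemma}

\begin{proof}
Let $E$ be any $N$-dimensional space of continuous functions on $\Omega$. Choose $N$ interior points at which the modulus of the interpolation determinant is at least half its supremum. By Cramer's rule, the Lagrange basis functions are bounded by $2$. Hence
\begin{equation}\label{eq:fekete}
f|_X=0\quad\Longrightarrow\quad\|f\|_{L^\infty(\Omega)}\le(2N+1)\inf_{h\in E}\|f-h\|_{L^\infty(\Omega)}
\end{equation}
for continuous $f$. Now let $E$ be spanned by the singular vectors with singular value above $t=\eps^{1+\delta}$. By \eqref{eq:GN}, the right side is at most $C_\theta t^{1-2\theta}\|f\|_\cE$. Take $\theta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In type (F), apply Theorem \ref{thm:F} to optimal designs, let $\lambda\to1$, and recall that $n_\avg\le n_{\can}$.

In types (S) and (A), Theorem \ref{thm:count} shows that $N_\Omega$ and $N^G$ are regularly varying functions of $L$. Replacing $\eps$ by $C\eps$ or $\eps^{1+\delta}$ therefore changes them by a factor $1+O(\delta)+o(1)$. Lemma \ref{lem:sample} gives the upper bounds in
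\[
n_{\can}\sim N_\cF,\qquad n_\pl\sim N_\cX,\qquad n_\avg\sim N^G .
\]
The first two lower bounds are Theorem \ref{thm:blind}. The third holds because a space of dimension greater than $\#X$ contains a non-zero function vanishing on $X$. The limits now follow from Theorem \ref{thm:count}, and the strict inequalities from Proposition \ref{prop:strict}.

In type (E), $s_m$ is regularly varying and tends to infinity. So $m\log s_m$ is regularly varying of index one, and $m=o(m\log s_m)$. Choose $m=m(L)$ with $m\log s_m\sim L$. Molien's formula gives $\dim\cP_m^G\sim m^d/(d!\,|G|)$. Apply Theorem \ref{thm:E} with the degrees $\lceil(1\pm\delta)m(L)\rceil$ and let $\delta\to0$. We obtain
\begin{equation}\label{eq:Ecount}
n_{\can}(\eps)\sim n_\pl(\eps)\sim\frac{m(L)^d}{d!},\qquad n_\avg(\eps)\sim\frac{m(L)^d}{d!\,|G|},
\end{equation}
which completes the proof.
\end{proof}

\subsection{Examples}

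For a Gaussian kernel of any bandwidth, $s_m$ is of order $\sqrt m$, so $m(L)\sim2L/\log L$. For sorting on the cube, \eqref{eq:Ecount} reads
\[
n_{\can}(\eps)\sim n_\pl(\eps)\sim\frac1{d!}\Big(\frac{2L}{\log L}\Big)^d,\qquad n_\avg(\eps)\sim\frac1{(d!)^2}\Big(\frac{2L}{\log L}\Big)^d .
\]
If the best sorted design of a given size has error $\eps$, then the best averaged design of that size has error $\eps^{(d!)^{1/d}+o(1)}$. This is compatible with the gains from sorting that \cite{CZ} observe with $100$ points. Sorting may improve the factor $C^m$ in Theorem \ref{thm:E}, whose relative effect on the exponent decays only like $1/\log m$.

\bigskip
For type (A), take $G=\{\pm1\}$, $\cX=[-1,1]$ and $\can x=|x|$. The map $z\mapsto\tanh(\pi z/4\gamma)$ sends the strip to the unit disc. An interval of length $l$ thus has capacity $2\pi/\mu(\tanh(\pi l/4\gamma))$, where $\mu(r)$ is the modulus of the disc slit along $[0,r]$. The limit in Theorem \ref{thm:main} is
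\[
\frac{2\,\mu(\tanh(\pi/2\gamma))}{\mu(\tanh(\pi/4\gamma))}.
\]
This tends to $1$ as $\gamma\to0$ and to $2$ as $\gamma\to\infty$, so every value in $(1,|G|)$ occurs.

\subsection{A determinant kernel}

Let $G=S_d$ and $\cX=[0,1]^d$. Put
\[
V(x)=\prod_{a<c}(x^a-x^c),\qquad v(x)=V(x)\prod_{a=1}^d\Big(\frac{\sin x^a}{x^a}\Big)^{d+1}.
\]
Let $b=1$ in types (S) and (A), and $b=2$ in type (E). Define
\[
\cK^{\det}(x,y)=\frac1{v(x)v(y)}\sum_{\sigma\in S_d}\sgn(\sigma)\,\cK(b\,\sigma x,b\,y),
\]
extended by continuity to points with ties. For $\cK(x,y)=e^{-|x-y|^2/2\ell^2}$, the sum is
\[
\det\big[e^{-2(x^a-y^c)^2/\ell^2}\big]_{a,c=1}^d ,
\]
so away from ties the kernel costs $O(d^3)$ operations. For scale mixtures of Gaussians, such as the inverse multiquadrics, the sum is a one-dimensional integral of such determinants. We do not study floating point stability. Let $n_{\det}(\eps)$ be the sample complexity of interpolation with $\cK^{\det}$ on the same class $\mathcal B$.

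\begin{theorem}[The full gain without averaging]\label{thm:det}
In types (S), (A) and (E), the kernel $\cK^{\det}$ is smooth, positive semidefinite and permutation invariant in each argument, and $n_{\det}(\eps)/n_\avg(\eps)\to1$.
\end{theorem}

The proof uses the following lemma, which is proved in the appendix.

\begin{lemma}[Division by a polynomial]\label{lem:div}
Let $\cE_1,\cE_2$ be smooth on $\cX$, and let $T:\cE_1\to\cE_2$ be bounded and linear. Suppose that $\|qf\|_{L^2(\cX)}\le C\|Tf\|_{L^2(\cX)}$ for a fixed non-zero polynomial $q$ and all $f$. Then for each $\delta>0$ and all small $\eps$, $N(\cE_1,\cX;\eps)\le N(\cE_2,\cX;\eps^{1+\delta})$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $\cH_b$ be the RKHS of $\cK(b\,\cdot,b\,\cdot)$. Its weight is $\omega(r/b)$ plus a constant. An antisymmetric $h\in\cH_b$ vanishes on each hyperplane $x^a=x^c$. Dividing by one linear factor at a time, we see that $h/V$ is smooth, with derivatives bounded by $C_\alpha\|h\|_{\cH_b}$. Hence
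\[
\cE=\{h/v:h\in\cH_b\text{ antisymmetric}\},\qquad\|h/v\|_\cE=\|h\|_{\cH_b},
\]
is a smooth space of symmetric functions on $\cX$. Its reproducing kernel is $\cK^{\det}/d!$, which gives the first assertions.

The function $v$ is integrable, and $\hat v$ is supported in a ball $B_R$. We claim that multiplication by $v$ is bounded from $\cH$ to $\cH_b$ and from $\cH_b$ to $\cH_{b^2}$. For $b=1$ this is Lemma \ref{lem:mult}. For $b=2$, split $\hat f$ at $|\zeta|=R$. The inner part has $L^1$ norm at most $C\|f\|$, so its convolution with $\hat v$ is bounded by $C\|f\|$ and supported in $B_{2R}$. For the outer part, use Young's inequality and the bound $\omega(|\xi|/2)\le\omega(|\zeta|)$, valid when $|\xi-\zeta|\le R\le|\zeta|$. The same argument applies to $\cH_2$.

Thus $\cH^G$ embeds boundedly in $\cE$, and $f\mapsto v^2f$ is bounded from $\cE$ to $\cH_{b^2}^G$. The interpolation residual of $f\in\mathcal B$ vanishes on the design and has $\cE$-norm at most $C$. Lemma \ref{lem:sample}, and then Lemma \ref{lem:div} with $q=V^2$, give for small $\eps$
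\[
n_{\det}(\eps)\le N(\cE,\cX;\eps^{1+\delta})\le N(\cH^G_{b^2},\cX;\eps^{1+2\delta}).
\]
The right side is at most the value of $n_\avg(\eps^{1+2\delta})$ for the kernel $\cK(b^2\cdot,b^2\cdot)$ and $p=2$. This is $(1+O(\delta)+o(1))\,n_\avg(\eps)$. For $b=1$ that follows from $n_\avg\sim N^G$. For $b=2$ it follows from \eqref{eq:Ecount}, since rescaling the kernel changes $s_m$ by a bounded factor. Finally $n_{\det}\ge n_\avg$, because averaging is optimal.
\end{proof}

\section{Counting eigenvalues}\label{sec:eig}

On $L^2(\cX)$, the integral operators with kernels $\cK$, $\cK^\avg$ and $\cK^{\can}/|G|$ have $N_\cX(\eps)$, $N^G(\eps)$ and $N_\cF(\eps)$ eigenvalues above $\eps^2$, respectively. The next theorem collects the counts used above. Part (i) is a Weyl law of Widom's type, and part (ii) is derived from \cite{BN}.

\begin{theorem}\label{thm:count}
Let $\Omega$ be a region.
\begin{itemize}
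\item[(i)] In type (S), $N_\Omega(\eps)\sim(2\pi)^{-d}|\Omega|\,|B_1|\,\omega^{-1}(L)^d$.
\item[(ii)] In type (A), $N_\Omega(\eps)\sim\Cp_\gamma(\Omega)L^d/((2\pi)^dd!)$, and $\Cp_\gamma(\Omega)>0$.
\item[(iii)] In both types, $N^G(\eps)\sim N_\cX(\eps)/|G|$.
\end{itemize}
\end{theorem}

Averaging divides the count by $|G|$ in both types. Canonicalization does so only if the count is additive over the copies of $\cF$. Volume is additive, and capacity is not.

\begin{proposition}\label{prop:strict}
In type (A), $\Cp_\gamma(\cF)<\Cp_\gamma(\cX)<|G|\,\Cp_\gamma(\cF)$.
\end{proposition}

Both proofs are in the appendix and use only Lemmas \ref{lem:mult} and \ref{lem:div} from the previous section. The second inequality has a statistical reading. Observe a Gaussian process with covariance $\cK$ in white noise of level $\eps$, on $\cF$ and on the rest of $\cX$. For an analytic kernel, the two observations share a fixed fraction of the total information, and canonicalization does not use this overlap.

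\newpage
\appendix
\begin{center}
{\Large\bfseries SUPPLEMENTARY MATERIALS}
\end{center}

\section{Remaining proofs}

\subsection*{Proof of Lemma \ref{lem:mult}}

Put $\tilde\omega(\xi)=\omega(\max(|\xi|,1))$ and $w(\eta)=\sup_\xi\exp|\tilde\omega(\xi+\eta)-\tilde\omega(\xi)|$. Then $w(\eta)\le Ce^{C|\eta|}$, and $w(\eta)\le C(1+|\eta|)^\nu$ in type (F). With $\mu=(2\pi)^{-d}\hat\varphi$, the function $|\mu|w$ is thus bounded and integrable in every case. By monotonicity, the convergence $\omega(r+t)-\omega(r)\to\gamma t$ is locally uniform in $t$. So for fixed $\eta$,
\begin{equation}\label{eq:incr}
\tilde\omega(\xi+\eta)-\tilde\omega(\xi)=\gamma\,\eta\cdot\xi/|\xi|+o(1)\qquad(|\xi|\to\infty).
\end{equation}

The map $f\mapsto e^{\omega}\hat f$ identifies $\cH$ with $L^2(\R^d)$. It turns $M_\varphi$ into the integral operator with kernel $\mu(\xi-\zeta)e^{\omega(|\xi|)-\omega(|\zeta|)}$. Replacing $\omega$ by $\tilde\omega$ changes this kernel only where $|\xi|\le1$ or $|\zeta|\le1$. Both kernels are square integrable on that set, since $e^{-\omega}\in L^2$. Up to a Hilbert--Schmidt operator, we may therefore work with the operator $M$ whose kernel is $\mu(\xi-\zeta)e^{\tilde\omega(\xi)-\tilde\omega(\zeta)}$. It is bounded by Young's inequality.

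We use the following criterion. A kernel $k$ defines a compact operator if $|k(\xi,\zeta)|\le\Phi(\xi-\zeta)$ with $\Phi\in L^1\cap L^2$, and $\int|k(\xi,\zeta)|\,d\zeta\to0$ as $|\xi|\to\infty$. Indeed, the part with $|\xi|\le R$ is Hilbert--Schmidt, and the rest has small norm by Schur's test.

With $\eta'=\xi+\eta-\zeta$, the kernel of $M^*M-MM^*$ is
\[
\int\overline{\mu(\eta)}\,\mu(\eta')\Big[e^{2\tilde\omega(\xi+\eta)-\tilde\omega(\xi)-\tilde\omega(\zeta)}-e^{\tilde\omega(\xi)+\tilde\omega(\zeta)-2\tilde\omega(\xi-\eta')}\Big]d\eta .
\]
Both exponentials are at most $w(\eta)w(\eta')$. For fixed $\eta,\eta'$, both exponents equal $\gamma(\eta+\eta')\cdot\xi/|\xi|+o(1)$ by \eqref{eq:incr}. The criterion applies by dominated convergence. If $\gamma=0$, it also shows that $M$ differs from convolution with $\mu$ by a compact operator. That convolution is self-adjoint when $\varphi$ is real. \qed

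\subsection*{Proof of Theorem \ref{thm:F}}

Here $\cH$ is the Sobolev space $H^\nu(\R^d)$ with an equivalent norm. Put $\alpha=\nu/d-1/2+1/p$. Then $p\alpha>1$, and we take $\beta=1-1/(p\alpha)$, with $\beta=1$ for $p=\infty$. Write $X=X_\eps$.

\emph{Step 1: the size of $X$.} For small $\eps$, $X$ is non-empty. The interior of $\cF$ contains a ball of radius $h=c(\#X)^{-1/d}$ that misses $\can X$. Place a scaled bump of height one in this ball and sum its images under $G$. The result is invariant and vanishes on $X$. Its $L^p$ norm is at least $ch^{d/p}$, and its $\cH$-norm is at most $Ch^{d/2-\nu}$. Hence $\#X\ge c\,\eps^{-1/\alpha}$.

\emph{Step 2: the layer.} The layer $U=\cF\setminus\tau^2(\cF)$ has volume at most $C(1-\lambda)$. Triangulate $\cF$ and subdivide the simplices edgewise. This gives meshes of arbitrarily small size $h$ with finitely many shapes. In the interior of each simplex $T$ that meets $U$, place a scaled copy of a fixed set that is unisolvent for the polynomials of degree less than $\nu$. Let $Y$ be the union of these sets. If $f|_Y=0$, the Bramble--Hilbert lemma, in its version for fractional orders \cite{DS}, gives $\|f\|_{L^p(T)}\le Ch^{d\alpha}|f|_{H^\nu(T)}$. We have $\sum_T|f|^2_{H^\nu(T)}\le C\|f\|^2$ and $p\ge2$. So, with $h^{d\alpha}$ a small multiple of $(1-\lambda)^{1/p}\eps$,
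\begin{equation}\label{eq:layer}
f|_Y=0\quad\Longrightarrow\quad|G|^{1/p}\|f\|_{L^p(U)}\le\tfrac12(1-\lambda)^{1/p}\eps\|f\| .
\end{equation}
For small $\eps$, Step 1 gives $\#Y\le C(1-\lambda)h^{-d}\le C(1-\lambda)^\beta\#X$.

\emph{Step 3: symmetrizing the residual.} The set $Z=\tau(\can X)\cup Y$ lies in the interior of $\cF$, so $\can Z=Z$. Take any sequence $\eps\to0$ and any $u=u_\eps\in\mathcal B$, and put $f=Q_Zu$. Fix a real $\vartheta\in C_c^\infty$, supported in the interior of $\tau(\cF)$ and equal to $\pi/2$ on $\tau^2(\cF)$. Put
\[
\chi=\sin\vartheta,\qquad w=\chi f,\qquad\tilde w=\sum_gw\circ\tau\circ g .
\]
The function $\tilde w$ is invariant and equals $w\circ\tau$ on $\cF$. It vanishes on $\can X$, and hence on $X$. Therefore
\begin{equation}\label{eq:w}
|G|^{1/p}\lambda^{-d/p}\|w\|_{L^p}=\|\tilde w\|_{L^p(\cX)}\le\eps\|\tilde w\| .
\end{equation}
Since $w$ and $\tilde w$ are bounded in $\cH$, it follows that $w\to0$ in $L^2$ and weakly in $\cH$.

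\emph{Step 4: the norm of $\tilde w$.} Compact operators send weakly null sequences to null sequences. By Lemma \ref{lem:mult}, we may therefore move a real $C_c^\infty$ multiplier across an inner product of bounded sequences, one of them weakly null, at a cost $o(1)$. This has two consequences. First, weakly null sequences supported in fixed disjoint compact sets are asymptotically orthogonal. Second, $\|w\sin\vartheta\|^2+\|w\cos\vartheta\|^2=\|w\|^2+o(1)$, because $1-\cos\vartheta\in C_c^\infty$.

Now $\chi w\in J_Z$, $u-f\perp J_Z$ and $u=P_Gu$. Hence
\[
\|w\|^2=\langle f,\chi w\rangle+o(1)=\langle u,P_G(\chi w)\rangle+o(1).
\]
By the two consequences, $\|P_G(\chi w)\|=|G|^{-1/2}\|\chi w\|+o(1)\le|G|^{-1/2}\|w\|+o(1)$. So $\|w\|\le|G|^{-1/2}+o(1)$. Next, $e^{2\omega(\lambda r)-2\omega(r)}\to\lambda^{2\nu}$ and $\|w\|_{L^2}\to0$, so
\[
\|w\circ\tau\|^2=(2\pi\lambda)^{-d}\int|\hat w(\zeta)|^2e^{2\omega(\lambda|\zeta|)}d\zeta=\lambda^{2\nu-d}\|w\|^2+o(1).
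\]
By asymptotic orthogonality, $\|\tilde w\|^2=|G|\,\|w\circ\tau\|^2+o(1)\le\lambda^{2\nu-d}+o(1)$.

Inserting this in \eqref{eq:w} gives $|G|^{1/p}\|f\|_{L^p(\tau^2(\cF))}\le(\lambda^{d\alpha}+o(1))\eps$. Combine this with \eqref{eq:layer}. For $p<\infty$ we have $\lambda^{d\alpha p}+2^{-p}(1-\lambda)<1$, and for $p=\infty$ we have $\max(\lambda^{d\alpha},\frac12)<1$. As the sequence $u_\eps$ was arbitrary, $\limsup e_{\can}(Z)/\eps<1$. \qed

\subsection*{Proof of Theorem \ref{thm:E}}

Write $r=\omega^{-1}(m)$ and $s=m/r$. For large $m$, both lie in $[1,m]$. Constants do not depend on $m$ or on the design.

\emph{Step 1: Taylor expansions.} Potter's bound \cite[Theorem 1.5.6]{BGT} gives $2\omega(tr)\ge m\sqrt t$ for $t\ge1$. So for $j\le2m$,
\[
\int|\xi|^{2j}e^{-2\omega(|\xi|)}d\xi\le Cr^{2j}\Big(1+r^d\int_1^\infty t^{4m+d-1}e^{-m\sqrt t}\,dt\Big)\le C^mr^{2j}.
\]
By the Cauchy--Schwarz inequality, $|\partial^\alpha f|\le C^mr^{|\alpha|}\|f\|$ on $\R^d$ for $|\alpha|\le2m$. Let $T_kf$ be the Taylor polynomial of $f$ at $0$ of degree less than $k$. Then
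\begin{equation}\label{eq:taylor}
\|f-T_kf\|_{L^\infty(\cX)}\le C^ms^{-k}\|f\|\qquad(k=m,\ 2m).
\end{equation}
If $f$ is invariant, so is $T_kf$. Part (ii) now follows from \eqref{eq:fekete}, applied to $\cP_m$ on $\cX$, to $\cP_m$ on $\cF$, and to $\cP_m^G$ on $\cX$.

\emph{Step 2: a scaled coefficient norm.} For $k<2m$, put
\[
[f]_k=\sum_{|\alpha|\le k}\frac{s^{|\alpha|}}{\alpha!}|\partial^\alpha f(0)| .
\]
This seminorm is submultiplicative, and $[P_Gf]_k\le d^k[f]_k$. Since $rs=m$, the derivative bound gives $[f]_k\le C^m\|f\|$. The sum of the moduli of the coefficients of a polynomial in $\cP_{2m}$ is at most $C^m$ times its $L^2$ norm on any fixed cube, as one sees by expanding in Legendre polynomials. Applying this to $T_{2m}f$ and using \eqref{eq:taylor}, we get
\begin{equation}\label{eq:coef}
[f]_k\le C^ms^k\big(\|f\|_{L^2(\cF)}+s^{-2m}\|f\|\big).
\end{equation}

Fix a radial Schwartz function $\psi$ with $\psi(0)=1$ and $\hat\psi$ supported in $B_1$. Put $\Psi(x)=\psi(x/s)^m$. Its spectrum lies in $B_r$, where $\omega\le m$. Cauchy's estimates on a fixed polydisc where $\psi\ne0$ give $[1/\Psi]_k\le C^m$. For $q\in\cP_k$ we have $|q(x)|\le[q]_k(1+|x|/s)^{2m}$, and also $|\psi(y)|\le C(1+|y|)^{-3}$. Hence
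\begin{equation}\label{eq:Psi}
\|q\Psi\|\le e^m\|q\Psi\|_{L^2(\R^d)}\le C^m[q]_k,\qquad[q\Psi]_k\ge C^{-m}[q]_k .
\end{equation}

\emph{Step 3: part (i) for averaging.} Choose $q\in\cP_m^G$ vanishing on $X$ with $[q]_m=1$. Then $f=q\Psi$ lies in $\cH^G\cap J_X$, with $\|f\|\le C^m$ and $[f]_m\ge C^{-m}$. Use \eqref{eq:coef} with $k=m$. Its last term contributes at most $(C/s)^m$, which is negligible because $s\to\infty$. So $\|f\|_{L^2(\cF)}\ge(Cs)^{-m}\|f\|$.

\emph{Step 4: part (i) for the other two methods.} Let $Z$ be $X$ or $\can X$, and let $k=m+2|G|$. Choose $q\in\cP_m$ vanishing on $Z$ with $[q]_m=1$. Fix a closed cube in the interior of $\cF$; its images under $G$ are disjoint. By Step 2, it contains a point $y_0$ with $|q(sy_0)|\ge C^{-m}$. Put
\[
q_1(x)=q(x)\prod_{g\ne1}|x/s-gy_0|^2 .
\]
Then $q_1\in\cP_k$ and $[q_1]_k\le C$. On the orbit of $sy_0$, the polynomial $q_1$ vanishes except at $sy_0$. Thus $|(P_Gq_1)(sy_0)|\ge C^{-m}$, and so $[P_Gq_1]_k\ge C^{-m}$. By \eqref{eq:Psi}, the function $h=q_1\Psi\in J_Z$ satisfies
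\[
\|h\|\le C^m,\qquad[P_Gh]_k=[\Psi P_Gq_1]_k\ge C^{-m}.
\]
Choose a linear functional $\Lambda$ with $|\Lambda(f)|\le[f]_k$ for all $f$ and $\Lambda(P_Gh)=[P_Gh]_k$. Let $u\in\cH$ represent $f\mapsto\Lambda(P_Gf)$. Then $u$ is invariant and $\|u\|\le C^m$. Since $h\in J_Z$,
\[
\|Q_Zu\|\ge|\langle h,u\rangle|/\|h\|\ge C^{-m}.
\]
On the other hand, \eqref{eq:coef} gives
\[
\|Q_Zu\|^2=\langle Q_Zu,u\rangle=\Lambda(P_GQ_Zu)\le C^ms^k\big(\|Q_Zu\|_{L^2(\cF)}+s^{-2m}\|u\|\big).
\]
We have $s^k\le C^ms^m$, so the last term is again negligible. Hence $\|Q_Zu\|_{L^2(\cF)}\ge(Cs)^{-m}\|u\|$, which proves (i). \qed

\subsection*{Proof of Lemma \ref{lem:div}}

There is $c>0$ with $|\{x\in\cX:|q(x)|<t\}|\le Ct^{2c}$ for all $t>0$. Suppose that $\|f\|_{L^2}>\eps\|f\|_{\cE_1}$. By \eqref{eq:GN}, $\|f\|_{L^\infty}\le C\eps^{-\theta}\|f\|_{L^2}$. With $t=\eps^{\delta/2}$ and $\theta\le c\delta/4$ we get
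\[
\|f\|_{L^2}\le\eps^{-\delta/2}\|qf\|_{L^2}+C\eps^{c\delta/4}\|f\|_{L^2}.
\]
For small $\eps$ it follows that $\|Tf\|_{L^2}\ge C^{-1}\eps^{1+\delta/2}\|f\|_{\cE_1}>\eps^{1+\delta}\|Tf\|_{\cE_2}$. In particular $Tf\ne0$. Now use the description of $N$ by subspaces. \qed

\subsection*{Proof of Theorem \ref{thm:count}}

We start with Landau's trace argument \cite{Lan}. Let $\Pi_R$ be the projection of $L^2(\R^d)$ onto the functions with spectrum in $B_R$. It is convolution with $R^dk(R\,\cdot)$, where $k(0)=\int k^2=(2\pi)^{-d}|B_1|$. The eigenvalues of $T=1_\Omega\Pi_R1_\Omega$ lie in $[0,1]$, and
\[
\tr T=R^dk(0)|\Omega|,\qquad\tr T^2=R^d\int k(y)^2\,|\Omega\cap(\Omega+y/R)|\,dy\sim\tr T .
\]
So the eigenvalues below $1/2$ sum to $o(R^d)$. Hence there is a space $\mathcal V_R(\Omega)$ of functions with spectrum in $B_R$ such that
\begin{equation}\label{eq:landau}
\dim\mathcal V_R(\Omega)\ge(1-o(1))\frac{|\Omega||B_R|}{(2\pi)^d},\qquad\|u\|_{L^2(\Omega)}\ge\tfrac12\|u\|_{L^2(\R^d)}\quad(u\in\mathcal V_R(\Omega)).
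\end{equation}
On this space $\|u\|\le e^{\omega(R)}\|u\|_{L^2(\R^d)}$. This proves the lower bound in (i), and it shows that $N_\Omega(\eps)\ge cL^d$ in type (A).

\bigskip
\emph{Upper bound in (i).} Cover $\Omega$ by finitely many cubes $\Omega_1,\dots,\Omega_n$ of nearly the same total volume. Since $N_\Omega(\sqrt n\,\eps)\le\sum_iN_{\Omega_i}(\eps)$, we may assume that $\Omega$ is a cube. Let $\Omega'$ be the concentric cube with $1+\delta$ times the side, and let $R=\omega^{-1}(L)$.

We use an Ehrenpreis cutoff. Convolve the indicator of an intermediate cube $k$ times with the uniform density on a centered cube of side $c_\delta/k$. The result $\chi$ equals $1$ on $\Omega$, is supported in $\Omega'$, and satisfies $|\hat\chi(\eta)|\le C(C_\delta k/|\eta|)^k$. With $k=\lfloor\delta R/(eC_\delta)\rfloor$ and $R$ large,
\[
|\hat\chi(\eta)|\le Ce^{-k}(\delta R/|\eta|)^{d+1}\qquad(|\eta|\ge\delta R).
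\]
Let $\|f\|\le1$, and let $\hat f_0=\hat f1_{B_R}$. Then $\|f-f_0\|_{L^2}\le\eps$ and $\|\hat f_0\|_{L^1}\le C$. Expand $\chi f_0$ in a Fourier series on $\Omega'$. The moduli of its coefficients at frequencies outside $B_{(1+\delta)R}$ sum to at most $CR^de^{-k}$. This is $o(\eps)$, because $L=o(R)$. So $N_\Omega(2\eps)$ is at most the number of remaining frequencies, which is $(1+o(1))(1+\delta)^{2d}(2\pi)^{-d}|\Omega||B_R|$.

\bigskip
\emph{Part (ii).} We use \cite[Theorem 1.1]{BN}: if $D\subset\mathbb C^d$ is strictly hyperconvex and $\Omega\subset D$ is compact and not pluripolar, then the Kolmogorov widths $d_n$ of the unit ball of $H^\infty(D)$ in $C(\Omega)$ satisfy
\begin{equation}\label{eq:BN}
-n^{-1/d}\log d_n\longrightarrow2\pi\big(d!/\Cp(\Omega,D)\big)^{1/d}.
\end{equation}
This applies to a region inside an ellipsoid $D_j$. Since $\omega(r)=\gamma r+o(r)$, the space $\cH$ embeds boundedly in each $H^\infty(D_j)$. So \eqref{eq:BN} gives the upper bound in (ii). Together with $N_\Omega(\eps)\ge cL^d$, this shows that $\Cp_\gamma(\Omega)>0$.

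For the lower bound, fix a small $\delta>0$. Choose $\rho$ with $\Omega\subset B_\rho$ and $\delta(\rho^2-\gamma^2)\ge11$. Choose $j$ such that $D_j$ contains $\{|x|\le2\rho,\ |y|\le\gamma-\delta\}$, and $\chi\in C_c^\infty(B_{2\rho})$ equal to $1$ on $B_\rho$. Given $F$ in the unit ball of $H^\infty(D_j)$, put $h(z)=F(z)\exp(-\delta L\sum_a(z^a)^2)$. For $\xi\ne0$ and $y=-(\gamma-\delta)\xi/|\xi|$, let
\[
I(t)=\int\chi(x)\,h(x+ity)\,e^{-i\xi\cdot(x+ity)}dx\qquad(0\le t\le1).
\]
By holomorphy and integration by parts, $I'(t)$ is the same integral with $\chi$ replaced by $-iy\cdot\nabla\chi$. On the support of $\nabla\chi$, the $x$-derivatives of $h(x+ity)$ up to order $d+1$ are at most $CL^{d+1}e^{-11L}$. Integrating by parts $d+1$ more times, and writing $I(0)=I(1)-\int_0^1I'$, we find
\[
|\widehat{\chi h}(\xi)|\le Ce^{\delta\gamma^2L-(\gamma-\delta)|\xi|}+Ce^{-10L}(1+|\xi|)^{-d-1}.
\]
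Let $\hat f$ be the restriction of $\widehat{\chi h}$ to $|\xi|\le4L/\gamma$. For large $L$, uniformly in $F$,
\[
\|f-h\|_{L^\infty(\Omega)}\le\eps^2,\qquad\|f\|\le e^{(\gamma^2+4/\gamma+1)\delta L}.
\]
By \eqref{eq:GN}, a space of dimension $N_\Omega(\eps)$ approximates the unit ball of $\cH$ in $C(\Omega)$ to within $C\eps^{1-\delta}$. After multiplication by $e^{\delta L|x|^2}$, this space approximates every such $F$ to within $\eps^{1-C_1\delta}$, where $C_1$ depends only on $\gamma$ and $\Omega$. By \eqref{eq:BN},
\[
\liminf_{\eps\to0}\frac{N_\Omega(\eps)}{L^d}\ge(1-C_1\delta)^d\,\frac{\Cp(\Omega,D_j)}{(2\pi)^dd!}\ge(1-C_1\delta)^d\,\frac{\Cp_\gamma(\Omega)}{(2\pi)^dd!}.
\]
Let $\delta\to0$.

\bigskip
\emph{Part (iii).} Let $\cE$ be the direct sum of $|G|$ copies of $\cH^G$, so that $N(\cE,\cX;\eps)=|G|N^G(\eps)$. With $b_j$ as in \eqref{eq:b}, Lemma \ref{lem:mult} shows that the maps
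\[
\cE\to\cH,\quad(f_j)\mapsto\sum_jb_jf_j,\qquad\text{and}\qquad\cH\to\cE,\quad f\mapsto\big(|G|P_G(b_jf)\big)_j
\]
are bounded. On the values along the orbit of $x$, they act by the matrix $[b_j(gx)]_{g,j}$ and by its transpose. By Cramer's rule and the invariance of $\cX$, both maps satisfy the hypothesis of Lemma \ref{lem:div} with $q=\Delta$. Hence $|G|N^G(\eps)\le N_\cX(\eps^{1+\delta})$ and $N_\cX(\eps)\le|G|N^G(\eps^{1+\delta})$ for small $\eps$. Now use (i) or (ii) and let $\delta\to0$. \qed

\subsection*{Proof of Proposition \ref{prop:strict}}

Let $S_\Omega$ be the trace class operator on $\cH$ with $\langle S_\Omega f,f\rangle=\|f\|^2_{L^2(\Omega)}$, and let $a_i^2$ be its eigenvalues. We have $\sum_i\log_+(a_i^2/\eps^2)=2\int_{-\infty}^LN_\Omega(e^{-t})\,dt$. By Theorem \ref{thm:count}(ii), this sum differs from $\log\det(I+\eps^{-2}S_\Omega)$ by $O(L^d)$, and
\begin{equation}\label{eq:info}
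\log\det(I+\eps^{-2}S_\Omega)\sim\sum_i\log_+\frac{a_i^2}{\eps^2}\sim\frac{2\Cp_\gamma(\Omega)}{(2\pi)^d(d+1)!}\,L^{d+1}.
\end{equation}
Let $\cF'=\bigcup_{g\ne1}g\cF$, and put $A=I+\eps^{-2}S_\cF$ and $A'=I+\eps^{-2}S_{\cF'}$.

\bigskip
\emph{The second inequality.} The set $\cF$ is not pluripolar. The two-constants theorem \cite[Section 4.5]{Kli} in an ellipsoid $D_j\supset\cX$, together with \eqref{eq:GN}, gives $\theta\in(0,1)$ with
\[
\|f\|_{L^2(\cX)}\le C\|f\|_{L^2(\cF)}^\theta\|f\|^{1-\theta}\qquad(f\in\cH).
\]
By symmetry, the same holds with $\cF'$ in place of $\cF$. So $S_0=C^{-2}\eps^{-2\theta}S_\cX$ satisfies $S_0\le A$ and $S_0\le A'$. Thus $A$ and $A'$ both dominate $I$ and $(I+S_0)/2$. Inversion reverses the operator order, so the harmonic mean $H=2(A^{-1}+A'^{-1})^{-1}$ dominates these two operators as well. By the min-max principle,
\[
\log\det H\ge\sum_i\log_+\lambda_i(S_0/2),
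\]
where $\lambda_i$ denotes the $i$th eigenvalue. The identity $A^{-1}+A'^{-1}=A^{-1}(A+A')A'^{-1}$ gives
\[
\det\big(I+\tfrac12\eps^{-2}S_\cX\big)\,\det H=\det A\,\det A' .
\]
Take logarithms and apply \eqref{eq:info}. Capacity is subadditive and $G$-invariant, so
\[
(1+\theta^{d+1})\Cp_\gamma(\cX)\le\Cp_\gamma(\cF)+\Cp_\gamma(\cF')\le|G|\Cp_\gamma(\cF).
\]

\emph{The first inequality.} Choose a closed ball $U\subset\cX$, with center $x_1$ and radius $\rho$, such that $x_1$ has distance at least $2\rho$ from $\cF$. For large $k$, consider the functions $f=e^{-k|x-x_1|^2}u$ with $u\in\mathcal V_k(U)$ as in \eqref{eq:landau}. They form a space of dimension at least $ck^d$. Normalize $\|u\|_{L^2(\R^d)}=1$. We have $e^{\omega(r)}\le Ce^{2\gamma r}$, and the Fourier transform of the Gaussian factor has integral at most $e^{Ck}$ against $e^{2\gamma|\xi|}$ in modulus. By Young's inequality there is a constant $b$ with
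\[
\|f\|\le e^{bk},\qquad\|f\|_{L^2(\cF)}\le e^{-4\rho^2k},\qquad\|f\|_{L^2(U)}\ge\tfrac12e^{-\rho^2k}.
\]
Take $k=L/(b+4\rho^2)$. Then $\langle Af,f\rangle\le2e^{2bk}$, while $\eps^{-2}\langle S_\cX f,f\rangle\ge\frac14e^{2bk+6\rho^2k}$. So the operator $A^{-1/2}(I+\eps^{-2}S_\cX)A^{-1/2}\ge I$ has at least $ck^d$ eigenvalues that are at least $e^{6\rho^2k}/8$. Hence
\[
\log\det(I+\eps^{-2}S_\cX)-\log\det A\ge cL^{d+1},
\]
and \eqref{eq:info} gives $\Cp_\gamma(\cX)>\Cp_\gamma(\cF)$. \qed

\end{document}
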